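# Tight Thresholds for Worst-case and Robust Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive policy selects items one at a time and observes the state of each before choosing the next. Tang (2022) introduced worst-case submodular functions and showed that a greedy policy secures a $\frac1{p+1}$ fraction of the optimal worst-case utility under a $p$-system constraint. To perform well in the worst case and on average at once, he split the budget between two policies. This gives ratios close to $1-e^{-1/2}$ for a cardinality constraint and $1/3$ for partition matroids with large capacities, and the case of $p$-systems was left open. We first prove that the worst-case greedy ratio is optimal. Beating $1/2$ under one partition matroid is NP-hard, even for explicit coverage functions with independent states. For every $p$, beating $\frac1{p+1}$ under $p$ partition matroids requires superpolynomially many value queries. We then show that the budget need not be split. When individual gains are small compared with the optimal expected utility, one deterministic policy approaches the full greedy ratio under both criteria: $1-1/e$ for a cardinality constraint and $\frac1{p+1}$ for every $p$-system. These are therefore the exact thresholds of the robust problem for small gains. If only the expected gains are small, the best robustness ratio for $p$-systems lies between $\frac1{2p+1}$ and $\frac1{2p}$.

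## 1. Introduction

In sensor placement, match-making and viral marketing, the value of an item depends on a state that becomes visible only after the item is selected. Golovin and Krause (2011a,b) showed that greedy policies have good expected utility in such problems when the objective is adaptive submodular. Expected utility says little about unlucky realizations. Tang (2022) therefore introduced worst-case submodularity and proved that a worst-case greedy policy has ratio $1-1/e$ under a cardinality constraint and $\frac1{p+1}$ under a $p$-system constraint.

For ordinary submodular functions, greedy is not the best algorithm under matroid constraints. Continuous greedy improves $1/2$ to $1-1/e$ for one matroid, and local search gains a factor of about two for many matroids. Our first question is whether such improvements survive adversarial states.

*Can an efficient policy beat the worst-case greedy policy?*

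One would also like a single policy that is good under both criteria. Tang's hybrid policies devote half of their selections to each criterion, which weakens both guarantees. This leads to our second question.

*How much of either guarantee must be given up in order to have both?*

The answer to the first question is no. For one partition matroid it is NP-hard to beat $1/2$ (Theorem 1), on instances whose average-case version admits a ratio of $1-1/e-\epsilon$. For every $p$, no policy with polynomially many value queries beats $\frac1{p+1}$ under the intersection of $p$ partition matroids (Theorem 2). For example, the threshold under a bipartite matching constraint is exactly $1/3$.

The answer to the second question is almost nothing, provided that individual gains are small. Let $\gamma$ be the greedy ratio and let $M$ bound the gain from one item; a second-moment bound is enough. Theorem 3 gives a deterministic policy $\pi^r$ with
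$$f_{wc}(\pi^r)\ge(1-\epsilon)\,\gamma\,\mathrm{OPT}_{wc},\qquad f_{avg}(\pi^r)\ge\gamma\,\mathrm{OPT}_{avg}-O\Big(\frac M\epsilon\ln\frac2\epsilon\Big).$$
The additive loss does not depend on the number of items, the budget or $p$. The following table compares the limiting robustness ratios.

| Constraint | Tang (2022), arbitrary gains | This paper, $M/\mathrm{OPT}_{avg}\to0$ | Matching hardness |
|---|---|---|---|
| Cardinality | $1-e^{-1/2}$ | $1-1/e$ | Feige (1998) |
| Matroid | $1/3$ (partition matroids with large capacities) | $1/2$ | Theorem 1 |
| $p$ matroids or $p$-system | open | $1/(p+1)$ | Theorem 2 |

Some condition on the gains is necessary. If rare but very large gains are allowed, no policy can guarantee more than $\frac1{2p}$ on $p$-systems, and a simple policy nearly attains this bound (Theorem 4).

## 2. Related Works

The ratio $\frac1{p+1}$ for monotone submodular set functions is due to Fisher et al. (1978). Calinescu et al. (2011) obtained $1-1/e$ for a matroid, and Asadpour and Nazerzadeh (2016) extended this ratio to expected utility with independent states. For $p\ge2$ matroids, Lee et al. (2010) obtained $1/(p+\epsilon)$. Feldman and Ward (2026) gave the first multiplicative improvement over greedy, and Singer and Thiery (2026) reached $(2-o(1))/p$. Our lower bounds show that none of these improvements extends to worst-case utility.

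The closest work is Tang (2022), whose model we use. Its hardness results are inherited from set functions: $1-1/e$ from Feige (1998), and $1/p$ for general $p$-systems from Badanidiyuru and Vondrák (2014). Yuan and Tang (2022) studied cover and knapsack versions of the worst-case problem. Kapralov et al. (2013) proved that greedy is optimal for online submodular welfare maximization. This is the nearest analogue of Theorem 1, but their items arrive in an order that the algorithm does not control. Our policies know the instance in advance and choose their own order. In Theorem 2 we use the familiar device of hiding sets of low rank from a value oracle; see Svitkina and Fleischer (2011).

Our robust policy accumulates a surplus with safe actions and spends it on risky ones, an idea taken from conservative bandits (Wu et al. 2016). Here the surplus must stay nonnegative on every realization, against a baseline that depends on the policy's own history. Mirrokni et al. (2012) studied simultaneous adversarial and stochastic guarantees for online budgeted allocation. The alternating policy in Theorem 4 is a version of round-robin greedy, which Amanatidis et al. (2024) analyzed for several deterministic objectives.

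## 3. Preliminaries

We write $[m]=\{1,\dots,m\}$.

### 3.1. Items and States

There are a set $E$ of $n$ items and a finite set $O$ of states. A realization is a map $\phi:E\to O$. The random realization $\Phi$ has a known prior with support $U^+$. A partial realization $\psi$ assigns states to a subset $\mathrm{dom}(\psi)$ of the items, and we view it as a set of item–state pairs. We write $\phi\sim\psi$ if $\phi$ extends $\psi$. Only partial realizations of positive probability are considered.

### 3.2. Policy and Adaptive/Worst-case Submodularity

A policy $\pi$ maps its observations to the next item, or stops. Let $E(\pi,\phi)$ be the set that it selects under $\phi$. For a utility function $f(S,\phi)\ge0$, define
$$f_{avg}(\pi)=\mathbb E[f(E(\pi,\Phi),\Phi)],\qquad f_{wc}(\pi)=\min_{\phi\in U^+}f(E(\pi,\phi),\phi).$$

We assume *minimal dependency*: $f(S,\phi)$ depends only on the states of the items in $S$. We may therefore write $f(\psi)$. The *gain* of $e$ at $\psi$ is the random variable
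$$g(e\mid\psi)=f(\psi\cup\{(e,\Phi(e))\})-f(\psi),$$
where $\Phi$ is conditioned on $\Phi\sim\psi$. Its mean is $f_{avg}(e\mid\psi)$ and its least possible value is $f_{wc}(e\mid\psi)$. Both are zero if $e\in\mathrm{dom}(\psi)$.

**Definition 1** (Golovin and Krause 2011a, Tang 2022). The function $f$ is *worst-case monotone* if all gains are nonnegative. It is *worst-case submodular* if $f_{wc}(e\mid\psi)\ge f_{wc}(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is *adaptive submodular* if the same inequality holds for $f_{avg}$.

We call $f$ *admissible* if it has these three properties and minimal dependency. These are the hypotheses of Tang's robust results.

In a *product instance*, the states are independent and $f(\psi)$ is the value of a nonnegative monotone submodular function on $E\times O$ at the set $\psi$. Every product instance is admissible. Indeed, the gain of an unselected item in each fixed state is nonnegative and nonincreasing in $\psi$, and the distribution of its state does not depend on $\psi$.

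**Definition 2.** A number $M>0$ is a *gain bound* if $\mathbb E[g(e\mid\psi)^2]\le M f_{avg}(e\mid\psi)$ for all $e$ and $\psi$.

If every gain lies in $[0,M]$, then $M$ is a gain bound. By Jensen's inequality, any gain bound satisfies $f_{avg}(e\mid\psi)\le M$.

### 3.3. Problem Formulation

Let $\mathcal I\subseteq2^E$ be nonempty and closed under subsets. It is a *$p$-system* if, for every $R\subseteq E$, the sizes of any two maximal subsets of $R$ belonging to $\mathcal I$ differ by a factor of at most $p$. An intersection of $p$ matroids is a $p$-system.

A policy is feasible if $E(\pi,\phi)\in\mathcal I$ for all $\phi\in U^+$. Let $\mathrm{OPT}_{wc}$ and $\mathrm{OPT}_{avg}$ be the largest values of $f_{wc}$ and $f_{avg}$ over feasible policies. The *worst-case problem* is to maximize $f_{wc}(\pi)$. The *robust problem* is to maximize the robustness ratio
$$\alpha(\pi)=\min\Big\{\frac{f_{wc}(\pi)}{\mathrm{OPT}_{wc}},\ \frac{f_{avg}(\pi)}{\mathrm{OPT}_{avg}}\Big\},$$
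where $0/0$ is read as $1$.

As in Tang's formulation of these two problems, policies are deterministic. Our lower bounds also allow an algorithm to choose its policy using random coins. In that case they bound $\mathbb E_{\rm coins}[f_{wc}(\pi)]$.

## 4. Worst-case Adaptive Submodular Maximization

Both lower bounds use product instances. In such an instance, suppose that an adversary answers each selection of $\pi$ with any possible state of the selected item. The final observation $\psi$ extends to a realization in $U^+$, on which $\pi$ makes the same selections. Hence $f_{wc}(\pi)\le f(\psi)$.

### 4.1. Hardness for a Single Matroid

**Theorem 1.** *Fix $\epsilon,\mu>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time policy guarantees $f_{wc}(\pi)\ge(\frac12+\epsilon)\mathrm{OPT}_{wc}$ under a partition matroid constraint. This holds for product instances with an explicit coverage function, a constant number of states per item, and a gain bound $M\le\mu\,\mathrm{OPT}_{avg}$. For randomized algorithms the same holds unless $\mathrm{RP}=\mathrm{NP}$.*

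*Proof:* A Label Cover instance consists of a bipartite graph $(V,\mathcal C)$ and, for each edge, a set of allowed pairs of labels from $[L]$. We use the following form of the PCP and parallel repetition theorems (Arora et al. 1998, Raz 1998; see Feige 1998 for bounded degree). For every $\epsilon>0$ there are constants $L$ and $\Delta$ such that, on graphs of maximum degree $\Delta$, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $\epsilon$ fraction of the edges.

Let $E=V\times[L]$, and allow at most one item $(v,x)$ for each vertex $v$. Create a point $(c,v,x)$ for each edge $c$, endpoint $v$ of $c$, and label $x$. For an edge $c=uv$, the *menu* of the item $(v,x)$ on $c$ is
$$\{(c,v,x)\}\ \cup\ \{(c,u,y):\text{the labels } v\mapsto x,\ u\mapsto y\text{ violate }c\}.$$
A state of $(v,x)$ chooses one point from each of its menus. States are independent and uniform, and $f$ counts the distinct points chosen by the selected items. Each item has at most $(L+1)^\Delta$ states, and every gain is at most $M=\Delta$.

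Suppose that $v\mapsto x$ and $u\mapsto y$ satisfy $c=uv$. The menus of $(v,x)$ and $(u,y)$ on $c$ are then disjoint. To see this, note that the only point of the form $(c,v,\cdot)$ in the first menu is $(c,v,x)$, which is absent from the second. The points $(c,u,\cdot)$ are handled symmetrically. Thus, on a satisfiable instance, selecting a satisfying labeling covers $2|\mathcal C|$ points in every realization. This gives $\mathrm{OPT}_{avg}\ge\mathrm{OPT}_{wc}\ge2|\mathcal C|$. By taking disjoint copies of the graph we may assume $\Delta\le2\mu|\mathcal C|$.

Now run any policy against the following polynomial-time adversary. When $(v,x)$ is selected, consider each edge $c=uv$. If an item $(u,y)$ was selected earlier and the two labels violate $c$, choose $(c,u,y)$. Otherwise choose $(c,v,x)$.

The first selected endpoint of an edge covers its own point. The second covers a new point only if the edge is satisfied. If the selected labels satisfy a fraction $s$ of the edges, it follows that
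$$f_{wc}(\pi)\le(1+s)|\mathcal C|.$$
On a satisfiable instance, a ratio of $\frac12+\epsilon$ forces $s\ge2\epsilon$, which solves the gap problem. For a randomized algorithm it forces $\mathbb E[s]\ge2\epsilon$, so $\Pr[s>\epsilon]\ge\epsilon$. This gives an algorithm with one-sided error. $\Box$

### 4.2. Hardness for the Intersection of $p$ Matroids

A *value query* returns $f(\psi)$ for any partial realization $\psi$, whether or not it has been observed. In a product instance, $f_{wc}(e\mid\psi)$ and $f_{avg}(e\mid\psi)$ can be computed with $|O|+1$ queries. The next theorem therefore also covers policies that have oracles for these quantities.

**Theorem 2.** *Fix integers $p,m\ge1$ and $\epsilon,\mu>0$. Consider any algorithm, possibly randomized, that implements a feasible policy $\pi$ with at most $(|E||O|)^m$ value queries per run. There is a product instance, constrained by $p$ partition matroids, on which*
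$$\mathbb E_{\rm coins}[f_{wc}(\pi)]\le\Big(\frac1{p+1}+\epsilon\Big)\mathrm{OPT}_{wc}.$$
*All gains in this instance are $0$ or $1$, and $\mathrm{OPT}_{avg}\ge1/\mu$.*

We plant a perfect matching that has full value in every realization. A typical useful selection of the policy blocks $p$ planted items, and the adversary makes it duplicate the value of one more. The adversary can then neutralize every item that touches these $p+1$ planted items. The states that it uses for this purpose cannot be recognized in advance with polynomially many queries.

**Items and states.** Let $b$, $D$ and $N$ be large integers, to be chosen in this order. Take disjoint sets $V_1,\dots,V_p$ of $D$ vertices each, and let
$$E=V_1\times\dots\times V_p\times[D].$$
The last coordinate of an item is its *tag*. A set of items is feasible if no vertex is used twice. This is an intersection of $p$ partition matroids.

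A *record* is a sequence $q=((e_1,j_1),\dots,(e_b,j_b))$ in $Q=(E\times[D])^b$. The states are independent and uniform on
$$O=[D]\cup(Q\times[N]).$$
All of this is known to the algorithm.

**Hidden data.** Choose the following independently and uniformly at random:

- a bijection from each $V_i$ to $[D]$, which gives every vertex $v$ an *index* $h(v)$;
- a tag $\tau_j\in[D]$ for each $j\in[D]$;
- a key $\kappa(e,q)\in[N]$ for each item $e$ and record $q$.

The *planted item* $e_j^*$ consists of the $p$ vertices of index $j$ and the tag $\tau_j$. Let $h(e)$ be the set of indices of the vertices of $e$. For a record $q$ as above, put
$$J(q)=\{j_1,\dots,j_b\}\cup h(e_1)\cup\dots\cup h(e_b).$$

**Utility.** We define a bipartite graph between item–state pairs and *slots*. There is a slot $s(e,j)$ for each $e\in E$ and $j\in[D]$, a separate pool $P_q$ of $m$ slots for each record $q$, and a private slot for each pair. Put
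$$\Gamma(q)=P_q\cup\{s(e_1,j_1),\dots,s(e_b,j_b)\}.$$
The pair $(e,(q,x))$ is *linked to $q$* if $x=\kappa(e,q)$ and one of the following holds:

- $e$ is not planted and $h(e)\cap J(q)\ne\emptyset$;
- $e=e^*_{j_i}$ for some $i\in[b]$.

A pair linked to $q$ has neighborhood $\Gamma(q)$. A pair $(e,j)$ with $j\in[D]$ and $e$ not planted is adjacent only to $s(e,j)$. Every other pair is adjacent only to its private slot.

Let $f(\psi)$ be the size of a maximum matching of the pairs of $\psi$ into the slots. This is the rank function of a transversal matroid on $E\times O$. Hence we have a product instance with gains in $\{0,1\}$.

**Lemma 1.** *For every choice of the hidden data, $\mathrm{OPT}_{wc}=\mathrm{OPT}_{avg}=D$.*

*Proof:* Feasible sets have at most $D$ items. Conversely, select $e_1^*,\dots,e_D^*$ and fix any states. If the pair of $e_j^*$ is linked to a record, then $j=j_i$ for some entry $(e_i,j_i)$ of that record, and we match the pair to $s(e_i,j)$. Otherwise we match it to its private slot. Different values of $j$ receive different slots. $\Box$

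**The adversary.** During a run, the adversary *opens* certain records. An index is *dead* if it belongs to $J(q)$ for an opened $q$, and *live* otherwise. A vertex is live if its index is live, and an item is live if all its vertices are. The adversary groups the selections of live items into batches of size $b$ and answers as follows.

1. At the start of a batch, let $j_1,\dots,j_b$ be the $b$ smallest live indices. The $i$th live item $e_i$ selected in the batch receives the state $j_i$. After the $b$th such selection, the record $((e_1,j_1),\dots,(e_b,j_b))$ is opened.
2. A selected item $e$ that is not live receives the state $(q,\kappa(e,q))$, where $q$ is the first opened record with $h(e)\cap J(q)\ne\emptyset$.
3. Once fewer than $b$ indices are live, any selected live item receives the state $1$.

When $q$ is opened, we regard the following data as *revealed*: the vertices and the tag of each index in $J(q)$, and all keys $\kappa(\cdot,q)$.

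Call a pair *exposed* if it is linked to an opened record, or if it is an entry $(e_i,j_i)$ of an opened record with $e_i$ not planted. The revealed data determine which pairs are exposed and what their neighborhoods are. This uses the fact that an item with a vertex of index $j$ is planted exactly when it equals $e_j^*$.

Let $\psi^{\rm ex}$ be the set of currently exposed pairs in $\psi$. In the *simulated run*, we answer each query $\psi$ with
$$\hat f(\psi)=f(\psi^{\rm ex})+|\psi\setminus\psi^{\rm ex}|.$$
We stop this run if the algorithm attempts to violate the constraint or its query budget.

The history of the simulated run is a function of the coins and the revealed data. Opening $q$ amounts to reading $h$ on the vertices of the batch, then reading the vertices and tags of the indices in $J(q)$, and then reading the keys of $q$. The principle of deferred decisions gives the following property.

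**(U)** Conditional on the coins and the data revealed so far, $h$ is a uniform bijection from the live vertices of each $V_i$ to the live indices. The tags of live indices and the keys of unopened records are uniform. All these objects are independent.

**Lemma 2.** *For fixed $p,m,b,D$, the probability that the real and simulated runs differ tends to zero as $N\to\infty$.*

*Proof:* Call a query $\psi$ *bad* if, for some unopened $q$, it contains at least $m+1$ pairs of the form $(e,(q,\kappa(e,q)))$.

We claim that $f(\psi)=\hat f(\psi)$ when $\psi$ is not bad. Clearly $f(\psi)\le\hat f(\psi)$. For the reverse inequality, take a maximum matching of $\psi^{\rm ex}$. It uses only slots in the sets $\Gamma(q)$ of opened records. We extend it to all the other pairs of $\psi$.

- There are at most $m$ pairs linked to each unopened $q$. Match them into $P_q$.
- Match each unexposed pair $(e,j)$ with $j\in[D]$ and $e$ not planted to $s(e,j)$. This slot lies in no $\Gamma(q)$ with $q$ opened, since otherwise $(e,j)$ would be exposed.
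- Match each remaining pair to its private slot.

This proves the claim, so the two runs agree until the first bad query.

By (U), each query of the simulated run is bad with probability at most $|Q||E|^{m+1}N^{-(m+1)}$. There are at most $\big(|E|(D+|Q|N)\big)^m$ queries. Since $|E|$ and $|Q|$ do not depend on $N$, the union bound is $O(1/N)$. $\Box$

**Lemma 3.** *The final observation $\psi$ of the simulated run satisfies*
$$\mathbb E[f(\psi)]\le\Big(1+\frac mb\Big)\Big(\frac D{p+1}+(p+1)b^2(1+\ln D)\Big)+b+1.$$

*Proof:* Let $B$ be the number of opened records. Consider the moment just before a record $q$ is opened, and let $\ell$ be the number of live indices. List $j_1,\dots,j_b$ together with the indices of the $pb$ distinct vertices of the batch. By (U), any two of these $(p+1)b$ entries coincide with conditional probability at most $1/\ell$. The conditional expectation of $(p+1)b-|J(q)|$ is therefore at most $(p+1)^2b^2/\ell$.

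The sets $J(q)$ of the opened records are disjoint, and the values of $\ell$ for different batches are distinct members of $[D]$. Summing over the batches gives
$$(p+1)b\,\mathbb E[B]\le D+(p+1)^2b^2(1+\ln D).\tag{1}$$
At the same moment, each item of the batch is planted with conditional probability at most $1/D$, because the tags of live indices are uniform. At most $D$ items are selected, so the expected number of planted items in completed batches is at most $1$.

Next, every pair produced by rule 2 is linked to the record $q$ used in that rule. This is immediate if the item is not planted. If the item is $e_j^*$, then $j\in J(q)$. By feasibility, $e_j^*$ shares no vertex with the previously selected items $e_1,\dots,e_b$ of $q$. Since $e_j^*$ contains every vertex of index $j$, we have $j\notin h(e_i)$ for all $i$. Thus $j\in\{j_1,\dots,j_b\}$, as required.

Consequently, every pair of $\psi$ is exposed, apart from the planted items in completed batches and the live selections outside completed batches. There are fewer than $b$ selections of the latter kind: either they belong to an unfinished batch, or fewer than $b$ vertices of $V_1$ were live. The exposed pairs have at most $B(b+m)$ neighbors in total. Hence
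$$\mathbb E[f(\psi)]\le(b+m)\,\mathbb E[B]+1+b,$$
and (1) completes the proof. $\Box$

*Proof of Theorem 2:* Take $b\ge2m/\epsilon$. Then take $D\ge1/\mu$ so large that the bound in Lemma 3 is at most $(\frac1{p+1}+\frac\epsilon2)D$. Finally, take $N$ so large that the two runs differ with probability at most $\epsilon/2$.

The utility of a run never exceeds $D$. Thus the expected utility of the real run, over the hidden data and the coins, is at most $(\frac1{p+1}+\epsilon)D$. The same bound holds for some fixed choice of the hidden data. The theorem now follows from Lemma 1 and $f_{wc}(\pi)\le f(\psi)$. $\Box$

## 5. Robust Adaptive Submodular Maximization

### 5.1. Cardinality and $p$-System Constraints

We now present the *Reserve Greedy Policy* $\pi^r$. The analysis of worst-case greedy does not require each selection to earn the best available worst-case gain. It only requires the realized gains to match those amounts in a weighted sum. Our policy keeps track of the surplus in this sum, which we call the *reserve*. It makes an average-case greedy selection when the reserve can absorb a failure and the expected advantage justifies the risk.

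For a $p$-system, set $\gamma=\frac1{p+1}$ and $\beta_t=1$. For a cardinality constraint $k\le n$, set $\gamma=1-1/e$ and $\beta_t=(1-1/k)^{k-t}$, with $0^0=1$. In both cases $1/3\le\beta_t\le1$ in every round.

---

**Algorithm 1.** Reserve Greedy Policy $\pi^r$, with parameters $\epsilon\in(0,1)$ and $M>0$

Start with $\psi_0=\emptyset$ and $Z_0=0$. For $t=1,2,\dots$:

1. Let $F_t=\{e\notin\mathrm{dom}(\psi_{t-1}):\mathrm{dom}(\psi_{t-1})\cup\{e\}\in\mathcal I\}$. Stop if $F_t=\emptyset$.
2. Compute
$$w_t=\max_{e\in F_t}f_{wc}(e\mid\psi_{t-1}),\qquad a_t=\max_{e\in F_t}f_{avg}(e\mid\psi_{t-1}),\qquad d_t=a_t-(1-\epsilon)w_t.$$
3. If $Z_{t-1}\ge w_t$ and $d_t(Z_{t-1}+8M)\ge4Ma_t$, select an item attaining $a_t$. Otherwise select an item attaining $w_t$.
4. Observe its state to obtain $\psi_t$. Let $g_t=f(\psi_t)-f(\psi_{t-1})$ and
$$Z_t=Z_{t-1}+\beta_t\big(g_t-(1-\epsilon)w_t\big).$$

---

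Each round uses $O(n)$ marginal evaluations and feasibility tests. The policy does not need to know either optimum.

**Theorem 3.** *Let $f$ be admissible. Under a $p$-system or cardinality constraint, and for every value of the parameter $M$,*
$$f_{wc}(\pi^r)\ge(1-\epsilon)\,\gamma\,\mathrm{OPT}_{wc}.$$
*If $M$ is a gain bound, then also*
$$f_{avg}(\pi^r)\ge\gamma\,\mathrm{OPT}_{avg}-C\,\frac M\epsilon\ln\frac2\epsilon,$$
*where $C$ is an absolute constant. One may take $C=2200$.*

We have not optimized $C$. The proof rests on two lemmas. The first restates the greedy analyses of Golovin and Krause (2011b) and Tang (2022) so that they apply to arbitrary selections.

**Lemma 4.** *Let $f$ be admissible, and consider any feasible policy that stops only when no item can be added. Let $T$ be its number of rounds, and define $F_t,w_t,a_t$ as in Algorithm 1. On every run, $0\le w_t\le a_t$ and both sequences are nonincreasing. Under a $p$-system constraint,*
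$$\mathrm{OPT}_{wc}\le f(\psi_T)+p\sum_{t=1}^Tw_t,\qquad \mathrm{OPT}_{avg}\le\mathbb E\Big[f(\psi_T)+p\sum_{t=1}^Ta_t\Big].\tag{2}$$
*Under a cardinality constraint $k$, for every $t\in[k]$,*
$$\mathrm{OPT}_{wc}\le f(\psi_{t-1})+kw_t,\qquad \mathrm{OPT}_{avg}\le\mathbb E[f(\psi_{t-1})+ka_t].\tag{3}$$
*The inequalities for $\mathrm{OPT}_{wc}$ hold on every run.*

*Proof:* The first assertion holds because gains are nonnegative, the sets $F_t$ shrink, and both kinds of marginal utility are nonincreasing.

Fix a partial realization $\psi$ and a feasible policy $\pi^*$. Write $\psi_i^*$ for the first $i$ observations of $\pi^*$, and $e_i$ for its $i$th item. On realizations consistent with $\psi$, monotonicity bounds the utility of $\pi^*$ by
$$f(\psi)+\sum_i\big(f(\psi\cup\psi_i^*)-f(\psi\cup\psi_{i-1}^*)\big).$$
Choosing each successive state to minimize the corresponding term produces a realization in $U^+$. On it, the $i$th term equals $f_{wc}(e_i\mid\psi\cup\psi^*_{i-1})\le f_{wc}(e_i\mid\psi)$. If instead $\Phi$ is drawn conditional on $\Phi\sim\psi$, the conditional mean of the $i$th term given $\psi^*_{i-1}$ is $f_{avg}(e_i\mid\psi\cup\psi^*_{i-1})\le f_{avg}(e_i\mid\psi)$. Therefore
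$$\begin{aligned}
f_{wc}(\pi^*)&\le f(\psi)+\max_{I\in\mathcal I}\sum_{e\in I}f_{wc}(e\mid\psi),\\
\mathbb E[f(E(\pi^*,\Phi),\Phi)\mid\Phi\sim\psi]&\le f(\psi)+\max_{I\in\mathcal I}\sum_{e\in I}f_{avg}(e\mid\psi).
\end{aligned}\tag{4}$$
As $\psi$ ranges over the possible values of $\psi_{t-1}$ under a cardinality constraint, the events $\Phi\sim\psi$ partition the probability space. The same is true for the possible values of $\psi_T$ under any constraint. We may thus average the second inequality over either family. Taking $\psi=\psi_{t-1}$ gives (3).

For (2), take $\psi=\psi_T$ and fix $I\in\mathcal I$. For $e\in I\setminus\mathrm{dom}(\psi_T)$, let $t(e)\in[T]$ be the last round in which $e\in F_t$. Let $I_t$ consist of those items with $t(e)\le t$. The set $\mathrm{dom}(\psi_t)$ is a maximal feasible subset of $\mathrm{dom}(\psi_t)\cup I_t$, and $I_t$ is feasible. Hence $|I_t|\le pt$.

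If we order these items by $t(e)$, the $i$th one therefore has $t(e)\ge\lceil i/p\rceil$. It follows that
$$\sum_{e\in I}f_{wc}(e\mid\psi_T)\le\sum_{e\in I\setminus\mathrm{dom}(\psi_T)}w_{t(e)}\le p\sum_{t=1}^Tw_t.$$
The same argument applies to $f_{avg}$ and $a_t$. Substituting into (4) proves (2). $\Box$

Define the *loss* in round $t$ as $r_t=a_t-\mathbb E[g_t\mid\psi_{t-1}]\ge0$. The second lemma bounds the expected total loss independently of the length of the run.

**Lemma 5.** *On every run of $\pi^r$, we have $Z_t\ge0$ for all $t$. If $M$ is a gain bound, then*
$$R:=\mathbb E\Big[\sum_{t=1}^Tr_t\Big]\le2200\,\frac M\epsilon\ln\frac2\epsilon.$$

*Proof:* Call a round *risky* if the test in step 3 succeeds, and *safe* otherwise. A safe round is *forced* if $Z_{t-1}<w_t$, and *voluntary* otherwise. Put $X_t=Z_t-Z_{t-1}$.

In a risky round, $X_t\ge-w_t\ge-Z_{t-1}$ and $r_t=0$. In a safe round, $g_t\ge w_t$, so
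$$X_t\ge\epsilon w_t/3,\qquad r_t\le a_t-w_t\le d_t.\tag{5}$$
This proves that $Z_t\ge0$, whatever the value of $M$.

Now let $M$ be a gain bound, so that $w_t\le a_t\le M$. Put $K=4M/\epsilon$ and $Y_t=Z_t+8M$. We use the increasing potential function
$$u(y)=\ln\frac y{y+K}<0,\qquad u'(y)=\frac K{y(y+K)}.$$
The inequality $\ln z\ge1-1/z$ shows that, for $y>0$ and $x\ge-y/2$,
$$u(y+x)-u(y)\ge\frac{Kx}{(y+x)(y+K)}=u'(y)\Big(x-\frac{x^2}{y+x}\Big)\ge u'(y)\Big(x-\frac{2x^2}y\Big).\tag{6}$$
Let $\delta_t=\mathbb E[u(Y_t)-u(Y_{t-1})\mid\psi_{t-1}]$. When discussing round $t$, we write $y=Y_{t-1}\ge8M$.

*Safe rounds.* Apply (6) with $x=\epsilon w_t/3\le y/24$. Together with (5) and the monotonicity of $u$, this gives
$$\delta_t\ge u'(y)\,\epsilon w_t/4\ge0.$$

Suppose the round is voluntary, so that $d_ty<4Ma_t$. Since $d_t\ge\epsilon a_t$, we obtain $y<K$, and hence $u'(y)\ge1/(2y)$. Since $y\ge8M$, we also obtain $d_t<a_t/2$, and hence $a_t<2w_t$. Therefore
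$$r_t\le d_t\le\frac{8Mw_t}y\le16Mw_t\,u'(y)\le\frac{64M}\epsilon\,\delta_t.\tag{7}$$

*Risky rounds.* Here $X_t\ge-M\ge-y/2$ and $\mathbb E[X_t\mid\psi_{t-1}]=\beta_td_t$. Since $w_t\le a_t$ and $\beta_t\le1$,
$$\mathbb E[X_t^2\mid\psi_{t-1}]=\beta_t^2\Big(\mathbb E[g_t^2\mid\psi_{t-1}]-2(1-\epsilon)w_ta_t+(1-\epsilon)^2w_t^2\Big)\le\beta_tMa_t.$$
By (6) and the test in step 3,
$$\delta_t\ge\beta_tu'(y)\Big(d_t-\frac{2Ma_t}y\Big)\ge\frac{2Ma_t}{3y}\,u'(y)\ge0.$$
If $Z_{t-1}<2M$, then $y<10M$. As $K\ge4M$, this implies $u'(y)\ge1/(35M)$. Thus every risky round satisfies
$$Z_{t-1}<2M\quad\Longrightarrow\quad a_t\le525M\delta_t.\tag{8}$$

*Forced rounds.* Divide the safe rounds into maximal stretches of consecutive rounds. Suppose round $s$ is preceded by at least $3/\epsilon$ rounds of its stretch. Then (5) and the monotonicity of $w_t$ give $Z_{s-1}\ge w_s$, so round $s$ is not forced. Each stretch therefore has at most $\lceil3/\epsilon\rceil\le4/\epsilon$ forced rounds.

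If a stretch begins in round $1$, its forced rounds lose at most $4M/\epsilon$ in total. Every other stretch immediately follows a risky round $t$. If it contains a forced round $s$, then $Z_t\le Z_{s-1}<w_s\le M$, and so $Z_{t-1}\le Z_t+w_t<2M$. By (8) and the monotonicity of $a_t$, the forced rounds of this stretch lose at most
$$\frac4\epsilon\,a_t\le\frac{2100M}\epsilon\,\delta_t.\tag{9}$$

Each risky round precedes at most one stretch, and every $\delta_t$ is nonnegative. Combining (7) and (9), we find that on every run
$$\sum_{t=1}^Tr_t\le\frac{4M}\epsilon+\frac{2100M}\epsilon\sum_{t=1}^T\delta_t.$$
Finally, $T$ is a bounded stopping time, so
$$\mathbb E\Big[\sum_{t=1}^T\delta_t\Big]=\mathbb E[u(Y_T)]-u(8M)\le\ln\Big(1+\frac1{2\epsilon}\Big)\le\ln\frac2\epsilon.$$
The lemma follows because $4\le6\ln(2/\epsilon)$. $\Box$

*Proof of Theorem 3:* Consider first a $p$-system. Since $Z_T\ge0$, every run satisfies
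$$f(\psi_T)\ge\sum_tg_t\ge(1-\epsilon)\sum_tw_t.$$
By (2), $\mathrm{OPT}_{wc}\le\frac{p+1}{1-\epsilon}f(\psi_T)$, which is the worst-case bound. For the average case,
$$\mathbb E\Big[\sum_ta_t\Big]=\mathbb E\Big[\sum_tg_t\Big]+R\le f_{avg}(\pi^r)+R.$$
By (2), $\mathrm{OPT}_{avg}\le(p+1)f_{avg}(\pi^r)+pR$. Hence $f_{avg}(\pi^r)\ge\gamma\,\mathrm{OPT}_{avg}-R$.

Now consider a cardinality constraint $k$, so that $T=k$. Put $\beta_0=(1-1/k)^k$. Since $\beta_{t-1}=(1-1/k)\beta_t$, we have $\sum_{t=1}^k\beta_t/k=1-\beta_0\ge\gamma$ and
$$f(\psi_k)\ge\sum_{t=1}^k\big(\beta_tf(\psi_t)-\beta_{t-1}f(\psi_{t-1})\big)=\sum_{t=1}^k\beta_t\Big(g_t+\frac{f(\psi_{t-1})}k\Big).\tag{10}$$
Using $Z_k\ge0$ and then (3), every run satisfies
$$f(\psi_k)\ge(1-\epsilon)\sum_{t=1}^k\beta_t\Big(w_t+\frac{f(\psi_{t-1})}k\Big)\ge(1-\epsilon)\,\gamma\,\mathrm{OPT}_{wc}.$$
Taking expectations in (10) and using (3) again gives
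$$f_{avg}(\pi^r)\ge\sum_{t=1}^k\beta_t\,\mathbb E\Big[a_t+\frac{f(\psi_{t-1})}k\Big]-R\ge\gamma\,\mathrm{OPT}_{avg}-R.$$
In both cases, the bound on $R$ in Lemma 5 completes the proof. $\Box$

**Corollary 1.** *Consider admissible instances with a given gain bound $M\le\mu\,\mathrm{OPT}_{avg}$, where $0<\mu<1$. With $\epsilon=\sqrt\mu$,*
$$\alpha(\pi^r)\ge\gamma-O\big(\sqrt\mu\,\ln(2/\mu)\big).$$
*As $\mu\to0$, the best robustness ratio of an efficient policy tends to:*

- *$1-1/e$ for a cardinality constraint, unless $\mathrm P=\mathrm{NP}$;*
- *$1/2$ for a matroid, even on explicit coverage instances, unless $\mathrm P=\mathrm{NP}$;*
- *$\frac1{p+1}$ for $p$ matroids and for $p$-systems, unconditionally in the value query model.*

*Proof:* The guarantee is Theorem 3. The second and third upper bounds follow from Theorems 1 and 2, since $\alpha(\pi)\le f_{wc}(\pi)/\mathrm{OPT}_{wc}$. The first follows from the $(1-1/e+\epsilon)$-hardness of maximum $k$-cover (Feige 1998), viewed as a problem with one state per item. That hardness holds when all sets have the same constant size and $k$ is arbitrarily large; see Kapralov et al. (2013, Section 2). $\Box$

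### 5.2. Extension to Arbitrary Gains

Without a useful gain bound, robustness costs a factor of about two for large $p$. Let $\pi^{alt}$ select an item attaining $w_t$ in odd rounds and an item attaining $a_t$ in even rounds, until no item can be added. Recall that $a_1$ is the largest expected gain of a feasible single item.

**Theorem 4.** *For every admissible $f$ and every $p$-system,*
$$f_{wc}(\pi^{alt})\ge\frac{\mathrm{OPT}_{wc}}{2p+1},\qquad f_{avg}(\pi^{alt})\ge\frac{\mathrm{OPT}_{avg}-pa_1}{2p+1}.$$
*Conversely, for all $\epsilon,\mu>0$ there is a product instance over a $p$-system, with $a_1\le\mu\,\mathrm{OPT}_{avg}$, on which every feasible policy has $\alpha(\pi)\le\frac1{2p}+\epsilon$.*

*Proof:* The monotonicity in Lemma 4 gives
$$\sum_tw_t\le2\sum_{t\text{ odd}}w_t\le2f(\psi_T),\qquad \mathbb E\Big[\sum_ta_t\Big]\le a_1+2\,\mathbb E\Big[\sum_{t\text{ even}}a_t\Big]\le a_1+2f_{avg}(\pi^{alt}).$$
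Substituting into (2) proves both guarantees.

For the converse, take disjoint sets $E_1,E_2$ of $pk$ items each. A set is feasible if it lies in $E_1$, lies in $E_2$, or has at most $k$ items. Every maximal feasible subset of a set $S$ has size between $\min\{k,|S|\}$ and $\min\{pk,|S|\}$, so this is a $p$-system.

The utility is additive. Items of $E_1$ are worth $1$. Items of $E_2$ are independently worth $\eta^{-2}$ with probability $\eta\in(0,1)$, and $0$ otherwise. Then $\mathrm{OPT}_{wc}=pk$, $\mathrm{OPT}_{avg}=pk/\eta$ and $a_1=1/\eta$.

Suppose that, when all items of $E_2$ are worth zero, a policy selects $s_1$ items of $E_1$ and $s_2$ items of $E_2$. Feasibility gives $\min\{s_1,s_2\}\le k/2$, and clearly $f_{wc}(\pi)\le s_1$. All other realizations together have probability at most $\eta pk$. The expected number of selections from $E_2$ is therefore at most $s_2+\eta(pk)^2$, and each has conditional expected gain $1/\eta$. Hence
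$$\alpha(\pi)\le\min\Big\{\frac{s_1}{pk},\ \frac{s_2}{pk}+\eta(1+pk)\Big\}\le\frac1{2p}+\eta(1+pk).$$
Take $k\ge1/\mu$ and then $\eta$ sufficiently small. $\Box$

For $p=1$ this example has a cardinality constraint, and $1/2<1-1/e$. For $p\ge2$ we have $\frac1{2p}<\frac1{p+1}$. Thus the second-moment condition in Theorem 3 cannot be weakened to a bound on expected gains.

### 5.3. Applications

**The case when items are independent.** In a product instance, the largest utility of one item in one state is a gain bound. For stochastic maximum coverage this is the size of the largest set. For adaptive match-making it is the largest score of one match. The match-making constraint is a $2$-system (Golovin and Krause 2011b), so $\pi^r$ approaches $1/3$ under both criteria in large markets.

**Adaptive viral marketing.** Consider the independent cascade model in which a seed reveals all edges leaving the nodes that it reaches. The number of influenced nodes is an admissible utility (Golovin and Krause 2011a, Tang 2022). Let $\sigma(v)$ be the size of the cascade from $v$ alone. The gain of $v$ is zero if $v$ is already influenced. Otherwise it is at least one and is stochastically dominated by $\sigma(v)$. Hence $M=\max_v\mathbb E[\sigma(v)^2]$ is a gain bound. If these second moments stay bounded as the budget grows, the robustness ratio approaches $1-1/e$, even when a single cascade can reach the whole network.

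## 6. Conclusion

The worst-case greedy ratio $\frac1{p+1}$ is optimal under $p$ matroid constraints for every $p$, including $p=1$. When gains are small, one policy approaches the greedy ratio in the worst case and on average simultaneously.

Three questions remain open. First, Theorem 2 is a query lower bound, and we do not know a matching NP-hardness result for explicit instances with $p\ge2$. Second, our lower bounds do not cover the weaker randomized criterion $\min_\phi\mathbb E_{\rm coins}[f(E(\pi,\phi),\phi)]$. Third, for product instances with small gains under one matroid, we do not know whether a worst-case ratio near $1/2$ can be combined with an average-case ratio near $1-1/e$.
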